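\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}[section]
\newtheorem{algconfig}{Algorithm Configuration}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PT}{\widetilde{\mathbb P}_X}
\newcommand{\T}{\widetilde{\mathcal T}_\lambda}
\newcommand{\Attn}{\operatorname{Attn}}

\title{\textit{How Much Data Does Fine-Tuning Need?}\\
Oracle-Free Recovery at Near-Minimax Cost under Shared Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

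\begin{document}
\maketitle

\begin{abstract}
Kratsios, Cheng, Kim and Roy showed that an attention head trained on a source task $f$ can recover a related target $g$ on $[0,1]^d$ by updating few parameters. For Lipschitz $g$, their guarantee uses as many target samples as learning from scratch, about $\eps^{-(d+2)}$. It also needs exact, separated source classes and an oracle for the region where the tasks agree, and it holds on that region only.

We remove these restrictions and determine the target sample complexity. Let $d\ge2$, let $f$ be any continuous scalar function, and let the Lipschitz target $g$ be an arbitrary function of $f$ outside an unknown fraction $\gamma$ of the cells of the $\eps$-grid. Given enough noisy source data, recovery of $g$ to $L^p$-error $\mathcal O(\eps)$ on the whole cube takes
\[
\eps^{-3}+\eps^{-\frac{p(d+2)}{p+d}}+\gamma^{\min\{d-1,\frac{d+2}{p+1}\}}\,\eps^{-(d+2)}
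\]
target samples, up to logarithms, for every $1\le p<\infty$. An explicit algorithm attains this bound without an oracle, and no estimator improves on it even with one. Our source sample size is also optimal up to a logarithm. When $\gamma=0$, only $1/\eps$ class values are fine-tuned, with no Pfaffian, slope or separation hypothesis. In the original setting of $\kappa$ shared classes, the optimal target cost in $L^2$ is $\kappa\eps^{-2}+\gamma^{(d+2)/2}\eps^{-(d+2)}$, again up to a logarithm. The main tool is an isoperimetric bound on the thin level sets of a grid with faulty cells.
\end{abstract}

\section{Introduction}

If a new task is largely determined by one already learned, how many new labels should it cost? We answer this question in noisy regression on $[0,1]^d$, using the attention head of Kratsios, Cheng, Kim and Roy~\cite{KCKR},
\begin{equation}\label{eq:attn}
\Attn_\lambda(x\mid K,V)=\sum_i\alpha_i(x)V_i,
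\qquad
\alpha_i(x)=\frac{e^{-\|x-K_i\|_\infty/\lambda}}{\sum_j e^{-\|x-K_j\|_\infty/\lambda}}.
\end{equation}
Its keys $K_i$ are the midpoints of the $q^d$ cells of a uniform grid. Its values factor as $V=\widetilde A\widehat C$. The factor $\widehat C$ is learned from the source task $f$ and frozen, and $\widetilde A$ is fitted to the out-of-distribution (OOD) target $g:[0,1]^d\to\R^D$.

\subsection{The Target-Data Problem: Where Does the Dimension Go?}

The main theorem of~\cite[Section 5]{KCKR}, which we call the \emph{oracle theorem}, assumes that $f$ takes exactly $\kappa$ separated values at the midpoints and that source training has recovered these classes. A cell is compatible if $g$ is close there to a value attached to its class. Given the list of compatible cells, the theorem fits $D\kappa$ entries and recovers a Lipschitz $g$ on those cells to accuracy $\eps\asymp1/q$. It asks for a target sample of order $\eps^{-(d+2)}\log(1/\eps)$.

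\paragraph{The Gap: Few Parameters, but No Saving in Data}
That many samples suffice to learn $g$ everywhere without any source~\cite{Stone}. Moreover, the bound $\kappa=\mathcal O(1/\eps)$ in~\cite{KCKR} concerns approximate classes, to which the oracle theorem does not apply. Its authors note that a version tolerating source slack is needed. They also leave open the pooling of samples within classes and the treatment of an unknown compatible region.

\subsubsection{First Contribution: Oracle-Free Fine-Tuning from Few Samples}

Our main result (Theorem~\ref{thm:main}) assumes that $g$ is approximately constant along the level sets of a continuous scalar source, outside $s=\gamma q^d$ unknown cells. The source data are used only to sort the keys. For Lipschitz $g$, the fine-tuned head has $L^p$-error $\mathcal O(\eps)$ on the entire cube after
\begin{equation}\label{eq:nstar}
n_\star=
\underbrace{\eps^{-3}}_{\text{one-dimensional cost}}
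+\underbrace{\eps^{-\frac{p(d+2)}{p+d}}}_{\text{small level sets}}
+\underbrace{\big(\gamma^{d-1}+\gamma^{\frac{d+2}{p+1}}\big)\eps^{-(d+2)}}_{\text{incompatible cells}}
\end{equation}
target samples, up to logarithms. The factor $\widetilde A$ has $\mathcal O(\eps^{-1}+s)$ nonzero columns. In particular, for $s=0$ and $p\le3$, fine-tuning takes $\mathcal O(D/\eps)$ parameters and about $\eps^{-3}$ samples in every dimension.

The same algorithm applies to the classes of~\cite{KCKR}, including those of vector-valued sources (Theorem~\ref{thm:classes}). That result contains the oracle theorem, up to constants.

\subsubsection{Second Contribution: Matching Lower Bounds}

Theorem~\ref{thm:lower} shows that every term of~\eqref{eq:nstar} is necessary, even for a learner who is told $f$ and the incompatible cells. It also shows that our source sample size is optimal up to a logarithm. Finally, it shows that the scalar hypothesis matters: for a source with two outputs, shared level sets alone give no saving.

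\subsection*{Organization of the Paper}
Sections~\ref{s:prelim} and~\ref{s:algo} set up the problem and the algorithm. Sections~\ref{s:main}--\ref{s:lower} state the three results. Section~\ref{s:related} reviews related work and Section~\ref{s:conclusion} lists what remains open. All proofs are in Section~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and Terminology}

Fix integers $d,q\ge2$ and $D\ge1$, and numbers $1\le p<\infty$ and $0<\delta\le1$. Put
\[
M=q^d,\qquad \Lambda=\log(15DM^2/\delta),\qquad [k]=\{1,\dots,k\}.
\]
Outputs are measured in the maximum norm $|\cdot|$. Passing to the Euclidean norm costs a factor $\sqrt D$.

\paragraph{Cells}
The \emph{cells} are the $M$ closed grid cubes of side $1/q$. The midpoint of $Q$ is $\bar Q$, and $K$ is the matrix of all midpoints. Two cells \emph{touch} if they intersect. Two distinct cells form an \emph{edge} if they share a $(d-1)$-dimensional face, so each cell lies on at most $2d$ edges. For a set $S$ of cells, $x\in S$ means that $x$ lies in their union.

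\paragraph{Tables}
For a table $v=(v_Q)_Q$ with entries in $\R^D$, let $\|v\|_p=(M^{-1}\sum_Q|v_Q|^p)^{1/p}$. We write $g_Q=g(\bar Q)$ and $\mathbf g=(g_Q)_Q$. For a partition $\mathcal P$ of the cells, $\Pi_{\mathcal P}v$ replaces each entry by the mean over its part. Jensen's inequality gives $\|\Pi_{\mathcal P}v\|_p\le\|v\|_p$.

\subsection{Tasks and Training Samples}

We observe $N$ i.i.d.\ source pairs $(X,f(X)+\zeta)$ and, independently, $2n$ i.i.d.\ target pairs $(\widetilde X,g(\widetilde X)+\widetilde\zeta)$. The target sample is split into two halves of size $n$. The following assumptions hold throughout.
\begin{enumerate}
\item[(i)] \textbf{Sampling.} The input laws $\mathbb P_X$ and $\PT$ have densities on $[0,1]^d$ with values in $[a,b]\subset(0,\infty)$.
\item[(ii)] \textbf{Noise.} The noise is independent of the inputs, and each of its coordinates $Z$ satisfies $\E e^{tZ}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
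\item[(iii)] \textbf{Target.} The function $g$ is continuous, and $\eps>0$ satisfies
\begin{equation}\label{eq:reg}
\|x-x'\|_\infty\le1/q\quad\Longrightarrow\quad|g(x)-g(x')|\le\eps.
\end{equation}
\end{enumerate}
Conditions (i) and (ii) follow from the Ahlfors regularity and sub-Gaussian tails assumed in~\cite{KCKR}. Subdividing a segment in~\eqref{eq:reg} gives
\[
|g(x)-g(x')|\le\lceil q\|x-x'\|_\infty\rceil\,\eps\le q\eps.
\]
The constants $C,C_0,C_1,C_2$, and those hidden in $\lesssim$, depend only on $d,p,a,b$.

\subsection{Rankings and Layers}

Let $B$ be a set of $s=\gamma M$ cells, called \emph{bad}. The other cells are \emph{good}, and $G$ is their union. An edge is good if both its cells are good. Negative powers of $\gamma=0$ are read as $\infty$. A \emph{ranking} is a bijection $r$ from the cells to $[M]$, and an \emph{interval} is a set of cells with consecutive ranks.

\begin{definition}[Layers of $(r,B)$]\label{def:layers}
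The lowest-ranked good cell forms a layer with label $0$. Let $U$ be the union of the layers built so far and let $i$ be the last label. While good cells remain, build the next layer as follows.
\begin{enumerate}
\item[(i)] If some remaining good cell touches a cell of $U$, let $R'$ be the highest-ranked one. The next layer consists of all remaining good cells of rank at most $r(R')$. Its label is $i+1$.
\item[(ii)] Otherwise, the next layer is the lowest-ranked remaining good cell. Its label is $i+q$.
\end{enumerate}
We write $\phi(Q)$ for the label of a good cell $Q$. It is nondecreasing in $r(Q)$.
\end{definition}

\section{The Algorithm}\label{s:algo}

\subsection{Step 1 - Sort the Keys}

\begin{algo}[Rank]\label{alg:rank}
For each cell $Q$, let $\widehat y_Q$ be the mean source label in $Q$, or $0$ if there is none. Return the ranking $r$ that sorts the $\widehat y_Q$ increasingly, breaking ties by a fixed rule.
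\end{algo}

\subsection{Step 2 - Filter and Pool the Target Data}

Most cells may contain no target sample, so each cell $Q$ borrows labels from a \emph{window} of other cells. A coarse spatial estimate first removes the cells on which $g$ is clearly different from $g_Q$. A rule of Goldenshluger--Lepski type~\cite{GL} then selects the window.

\begin{algo}[Filter and Pool]\label{alg:pool}
The inputs are $\eps$, an integer $m\in[q]$ and, for each cell $Q$, a chain $W_1(Q)\subseteq W_2(Q)\subseteq\cdots$ of at most $M$ nonempty sets of cells. Empty averages are set to $0$.
\begin{enumerate}
\item For each $Q$, let $z_Q$ be the mean first-half target label over the cells $R$ with $\|\bar R-\bar Q\|_\infty\le(m-1)/q$.
\item For each $Q$, form the sets $S_k=\{R\in W_k(Q):|z_R-z_Q|\le5m\eps\}$. Call $k$ \emph{active} if $\#S_k\ge m^d$. For active $k$, let $Y_k$ be the mean second-half target label over $S_k$, and put
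\[
\nu_k=11\eps\sqrt{\frac{m^{d+2}}{\#S_k}},\qquad
\Gamma(k)=2\nu_k+\max_{\text{active }i\le k}\big(|Y_k-Y_i|-2\nu_i\big)_+.
\]
\item Return $\widehat v_Q=Y_{\hat k}$, where $\hat k$ is the first minimizer of $\Gamma$. If no index is active, return $\widehat v_Q=z_Q$.
\end{enumerate}
\end{algo}

All our upper bounds use the sample-size condition
\begin{equation}\label{eq:n}
n\ \ge\ \frac8a\Big(\frac qm\Big)^d\Big(1+\frac{\sigma^2}{m^2\eps^2}\Big)\Lambda.
\end{equation}
With this many samples, the spatial averages $z_Q$ have error of order $m\eps$. We will reach error of order $\eps$, so $m$ measures the \emph{gain} from transfer. The requirement of the oracle theorem corresponds to $m=1$.

\subsection{Step 3 - Encode into Attention Parameters}

\begin{algo}[Compress]\label{alg:compress}
Given $r$, $\widehat v$ and a constant $C_1$, find a partition $\mathcal P$ into the fewest intervals such that $\|\widehat v-\Pi_{\mathcal P}\widehat v\|_p\le C_1\eps$. Let $u_1,\dots,u_M$ be the entries of $\Pi_{\mathcal P}\widehat v$ in rank order, and let $u_0=0$. Return
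\[
\widetilde A=(u_k-u_{k-1})_{k\in[M]},\qquad
\widehat C=\big(I_{\{k\le r(Q)\}}\big)_{k\in[M],\,Q}.
\]
\end{algo}

Thus $\widetilde A\widehat C=\Pi_{\mathcal P}\widehat v$. The factor $\widehat C$ depends only on the ranking, and $\widetilde A$ has at most $\#\mathcal P$ nonzero columns. The $p$th power of the error is additive over intervals, so dynamic programming~\cite{Bellman} finds $\mathcal P$ in $\mathcal O(DM^3)$ operations.

\section{Result 1: Fine-Tuning on Shared Level Sets}\label{s:main}

\begin{setting}[Shared Level Sets]\label{set:level}
The source $f:[0,1]^d\to\R$ is continuous. For some $\tau>0$ and all $x,x'\in G$,
\begin{equation}\label{eq:share}
|f(x)-f(x')|\le\tau\quad\Longrightarrow\quad|g(x)-g(x')|\le\eps.
\end{equation}
\end{setting}

If $g=h\circ f$ on $G$ for any function $h$, then~\eqref{eq:share} holds for some $\tau>0$. Indeed, $|f(x)-f(x')|$ is positive on the compact set of pairs in $G^2$ with $|g(x)-g(x')|\ge\eps$. The value of $\tau$ will affect only the source sample size.

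\begin{algconfig}[Rank Windows]\label{conf:rank}
Obtain $r$ from Algorithm~\ref{alg:rank}. Run Algorithm~\ref{alg:pool} with $W_k(Q)=\{R:|r(R)-r(Q)|<k\}$ for $k\in[M]$. Then run Algorithm~\ref{alg:compress} with a sufficiently large constant $C_1$.
\end{algconfig}

\subsection{The Main OOD Result}

Define
\begin{equation}\label{eq:mstar}
m_\star=\min\Big\{q^{\frac{d-1}{d+2}},\ q^{\frac d{p+d}},\ \gamma^{-\frac{d-1}{d+2}},\ \gamma^{-\frac1{p+1}}\Big\}\ \ge1.
\end{equation}
Call $p$ \emph{critical} if $p(d-1)\in\{3,3d\}$.

\begin{theorem}[Oracle-Free Fine-Tuning on the Whole Domain]\label{thm:main}
Assume Setting~\ref{set:level} and use Algorithm Configuration~\ref{conf:rank} with $m\le m_\star$. If $p$ is critical, assume that $m(1+\log_2m)\le m_\star$. Suppose that $n$ satisfies~\eqref{eq:n} and
\begin{equation}\label{eq:N}
N\ge\frac{32}a\,q^d\Big(1+\frac{\sigma^2}{\tau^2}\Big)\Lambda.
\end{equation}
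Then, with probability at least $1-\delta$, the following hold for all $0<\lambda\le\lambda_0=1/((d+1)q\log q)$.
\begin{enumerate}
\item[(i)] \textbf{Recovery.} The head $\T=\Attn_\lambda(\cdot\mid K,\widetilde A\widehat C)$ satisfies $\|\T-g\|_{L^p(\PT)}\le C\eps$.
\item[(ii)] \textbf{Sparse Update.} The factor $\widetilde A$ has at most $C(q+s)$ nonzero columns.
\item[(iii)] \textbf{Frozen Classes.} If $s=0$, there are at most $q$ layers, and they depend only on the source data. Conclusion (i) also holds when $\widehat C$ is the one-hot matrix of these layers and $\widetilde A$ lists the layer means of $\widehat v$. At most $Dq$ entries are then fine-tuned.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{ss:mainproof}.\end{proof}

\begin{corollary}[Lipschitz Case]\label{cor:lip}
Fix $d,D,p,a,b,\sigma,\delta$. Let $g$ be $1$-Lipschitz and let $\eps=1/q$. Under Setting~\ref{set:level} and~\eqref{eq:N}, the conclusions of Theorem~\ref{thm:main} hold with $\mathcal O(n_\star\log q)$ target samples, where $n_\star$ is given by~\eqref{eq:nstar}. For critical $p$, they hold with $\mathcal O(n_\star\log^{d+3}q)$ samples.
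\end{corollary}
\begin{proof}
Take $m=\lfloor m_\star\rfloor$, or $m=\max\{1,\lfloor m_\star/(1+\log_2q)\rfloor\}$ for critical $p$. Since $m\eps\le1$, the right side of~\eqref{eq:n} is $\mathcal O((q/m)^{d+2}\log q)$. Finally, $(q/m_\star)^{d+2}\asymp n_\star$.
\end{proof}

\subsection{Discussion}

\paragraph{What the learner must know}
One may always take the smallest $m$ satisfying~\eqref{eq:n}. The algorithms then use none of $B$, $\gamma$ or $\tau$.

\paragraph{Where the four terms come from}
A level set that is $w$ cells wide offers about $w^{d-1}$ cells for pooling. We show that level sets of width at most $w$ fill a fraction $\mathcal O((w/q)^d+\gamma w)$ of the cube. The first summand comes from the extrema of $f$. The second arises because bad cells can wall off many chambers, each with its own range of source values. In each case the hardest width is either the largest or the smallest relevant one, which gives the four terms of~\eqref{eq:mstar}.

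\section{Result 2: Fine-Tuning on Shared Classes}\label{s:classes}

\begin{setting}[Shared Classes]\label{set:class}
A partition of the cells into $\kappa$ classes is given, independently of the target sample. Good cells $Q,R$ in the same class satisfy $|g_Q-g_R|\le\eps$.
\end{setting}

This holds under the hypotheses of the oracle theorem, on the source event on which that theorem conditions. In the notation of~\cite{KCKR}, take $B$ to be the incompatible cells, so that $\gamma=1-\operatorname{Sim}_q$. Take $\eps=\max\{\widetilde\omega(1/q),2\widetilde\eta\}$, where $\widetilde\omega$ is the modulus of continuity of the target and $\widetilde\eta$ is its slack.

\begin{theorem}[Pooled Class-Value Fine-Tuning]\label{thm:classes}
Assume Setting~\ref{set:class} and~\eqref{eq:n}, and put $\bar p=\max\{p,2\}$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
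\item[(i)] \textbf{Without an Oracle.} Suppose that $m\le\min\{(M/\kappa)^{1/(d+\bar p)},\gamma^{-1/\bar p}\}$. Rank the cells class by class, give each cell its class as its only window, and run Algorithms~\ref{alg:pool} and~\ref{alg:compress} with $C_1$ large enough. Then $\widetilde A$ has at most $\kappa+2s$ nonzero columns, and $\|\T-g\|_{L^p(\PT)}\le C\eps$ for $0<\lambda\le\lambda_0$.
\item[(ii)] \textbf{With an Oracle.} Suppose that $B$ is known and $m\le((M-s)/\kappa)^{1/(d+\bar p)}$. Let $\widehat C$ be the one-hot class matrix. Then Algorithm~\ref{alg:pool}, followed by averaging within classes, yields $\widetilde A\in\R^{D\times\kappa}$ with
\[
\E\big[|\T(\widetilde X)-g(\widetilde X)|^p\,\big|\,\widetilde X\in G\big]^{1/p}\le C\eps
\]
for all $\lambda$ below a positive threshold that does not depend on the target sample.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{ss:classproof}.\end{proof}

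In~\cite{KCKR} every class contains a compatible cell, so $m=1$ is always allowed in (ii). This choice gives the oracle theorem up to constants. Now let $g$ be Lipschitz, $\eps\asymp1/q$ and $p\le2$, and take the largest allowed $m$. Up to a logarithm, the target cost falls from $\eps^{-(d+2)}$ to $\kappa\eps^{-2}/(1-\gamma)$ in (ii). In (i) it falls to $\kappa\eps^{-2}+\gamma^{(d+2)/2}\eps^{-(d+2)}$.

\section{Result 3: Optimality}\label{s:lower}

In this section $D=1$, the inputs are uniform, the noise is $\mathcal N(0,\sigma^2)$, and the targets are $q\eps$-Lipschitz. An accuracy is \emph{unattainable} on a family of tasks if every estimator, on some member of the family, has a larger $L^p([0,1]^d)$-error with probability at least $1/7$. The estimator need not be an attention head.

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
For every $E>0$ there are $c,q_0,\kappa_0>0$, depending only on $d,p,E$, with the following property. For all $q\ge q_0$, $\gamma\in[0,1]$ and $\eps,\tau,\sigma>0$, accuracy $E\eps$ is unattainable in each case below.
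\begin{enumerate}
\item[(i)] \textbf{Target Cost.} Setting~\ref{set:level} holds with at most $\gamma M$ bad cells, $f$ and $B$ are known, and $n\le c\,\sigma^2\eps^{-2}M/m_\star^{d+2}$.
\item[(ii)] \textbf{Source Cost.} Setting~\ref{set:level} holds with $B=\emptyset$, and $N\tau^2+n\eps^2\le c\,\sigma^2M$.
\item[(iii)] \textbf{Two Source Outputs.} A known continuous $f:[0,1]^d\to\R^2$ satisfies~\eqref{eq:share} with $B=\emptyset$, and $n\le c\,\sigma^2\eps^{-2}M$.
\item[(iv)] \textbf{Shared Classes.} We have $p=2$ and $\kappa_0\le\kappa\le M$. Setting~\ref{set:class} holds with at most $\kappa$ classes and at most $\gamma M$ known bad cells, and $n\le c\,\sigma^2\eps^{-2}(\kappa+\gamma^{(d+2)/2}M)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{ss:lowerproof}.\end{proof}

Part (i) matches Corollary~\ref{cor:lip}, and part (iv) matches Theorem~\ref{thm:classes}(i). Part (ii) matches~\eqref{eq:N} when $\tau\le\sigma$: with fewer than order $\sigma^2M/\tau^2$ source samples, the target costs as much as it does from scratch.

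\section{Relation to Other Transfer Theorems}\label{s:related}

\paragraph{Transfer Through a Link}
Du, Koushik, Singh and P\'oczos~\cite{Du} relate two regression tasks by a transformation function. Reeve, Cannings and Samworth~\cite{RCS} obtain minimax classification rates with unknown transfer functions on a tree partition. The closest regression model is that of Halconruy, Bobbia and Lejamtel~\cite{HBL}, in which the target is a transformation of the source on each cell of a tessellation. They work in squared loss with a H\"older source and local Gram-matrix conditions, and they fit the link in spatial neighbourhoods. We pool along entire level sets, need no modulus of continuity for $f$, and allow the relation to fail on an arbitrary unknown set of cells.

\paragraph{Imperfect Sources}
Cai and Pu~\cite{CP} treat targets that are close in $L^1$ to the source plus a polynomial. Li and Zhang~\cite{LZ} and Zhou~\cite{Zhou} study minimax correction of a fixed pretrained predictor. The idea of limiting the damage from a biased source with a coarse target-only estimate comes from the confidence thresholding of~\cite{CP}. Our filter also resembles adaptive weights smoothing~\cite{PS}.

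\paragraph{Composite Functions}
Juditsky, Lepski and Tsybakov~\cite{JLT} and Baraud and Birg\'e~\cite{BB} estimate $h\circ f$ from one sample, at rates governed by the smoothness of both factors. Here the target rate involves only the regularity of the composition.

\paragraph{Isoperimetry and Faults}
Controlling the level sets of a Lipschitz function by isoperimetry is a classical idea from rearrangement theory. We use the grid inequality of Bollob\'as and Leader~\cite{BL}. Charging small cuts to adversarial faults appears in Bagchi et al.~\cite{Bagchi}, and Lemma~\ref{lem:count} uses region growing in the manner of Leighton and Rao~\cite{LR}. Padilla et al.~\cite{Padilla} reduce graph denoising to a chain by ordering the vertices. We are not aware of an earlier form of Lemma~\ref{lem:thin} or of the rate~\eqref{eq:nstar}.

\section{Conclusion}\label{s:conclusion}

Shared level sets reduce the data needed for fine-tuning as well as the number of parameters, and~\eqref{eq:nstar} quantifies the reduction. Some limitations remain. The upper and lower bounds differ by logarithms. Our constants grow with $d$ and are larger than those of~\cite{KCKR}, and the learner needs $\eps$, $\sigma$ and the density bounds. For $s>0$, the positions of the nonzero columns of $\widetilde A$ depend on the target, and we do not claim that their number is optimal. As in~\cite{KCKR}, the head stores $q^d$ keys.

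\section{Proofs}\label{s:proofs}

\subsection{Filtering and Pooling}

\begin{lemma}[Averages over Sets of Cells]\label{lem:conc}
Let $\mathcal F$ be a deterministic family of at most $M^2$ sets, each containing at least $\ell\ge1$ cells, and let $t>0$. Take a sample of size at least $\frac{8M}{a\ell}(1+\sigma^2/t^2)\Lambda$ from either task, and call its regression function $u$. With probability at least $1-\delta/3$, every $S\in\mathcal F$ contains a sample point and satisfies:
\begin{enumerate}
\item[(i)] the mean noise over $S$ has norm at most $t\sqrt{\ell/\#S}$;
\item[(ii)] the sample mean of $u(X)$ over $S$ is within $\varrho_S\sqrt{\ell/\#S}$ of $\E[u(X)\mid X\in S]$, where $\varrho_S$ is the least radius of a ball containing the values of $u$ on $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $n_S$ of sample points in $S$ is binomial, with mean at least $8\Lambda(1+\sigma^2/t^2)\#S/\ell\ge8\Lambda$. By Chernoff's inequality,
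\[
n_S\ge4\Lambda(1+\sigma^2/t^2)\,\#S/\ell
\]
except with probability $e^{-\Lambda}$. Condition on which sample points fall in $S$. Each coordinate of the two centred means is sub-Gaussian, with variance proxy $\sigma^2/n_S$ or, by Hoeffding's lemma, $\varrho_S^2/n_S$. Except with probability $4De^{-\Lambda}$, their norms are therefore at most $\sigma\sqrt{2\Lambda/n_S}$ and $\varrho_S\sqrt{2\Lambda/n_S}$. This gives (i) and (ii). The total failure probability is at most $5DM^2e^{-\Lambda}=\delta/3$.
\end{proof}

For the output of Algorithm~\ref{alg:pool}, define
\[
e_Q=|\widehat v_Q-g_Q|,\qquad
\theta_Q=\max_k\frac{\#(W_k(Q)\cap B)}{\#W_k(Q)},\qquad
o_k(Q)=\max_{R\in W_k(Q)\setminus B}|g_R-g_Q|,
\]
with $\max\emptyset=0$. The next result shows that a bad fraction $\theta_Q$ causes a bias of order only $m\eps\theta_Q$.

\begin{proposition}[Pointwise Error]\label{prop:point}
Assume~\eqref{eq:n}, and let the windows be independent of the target sample. With probability at least $1-2\delta/3$, for all $Q$ and $k$,
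\begin{equation}\label{eq:point}
e_Q\le11m\eps
\qquad\text{and}\qquad
e_Q\lesssim\eps+o_k(Q)+\eps\sqrt{\frac{m^{d+2}}{\#W_k(Q)}}+m\eps\,\theta_Q.
\end{equation}
\end{proposition}
\begin{proof}
Condition on the windows. The set defining $z_Q$ has at least $m^d$ cells and lies within distance $m/q$ of $\bar Q$. Apply Lemma~\ref{lem:conc} to the first half-sample with $\ell=m^d$ and $t=m\eps$. It gives $|z_Q-g_Q|\le2m\eps$ for all $Q$, and hence
\begin{equation}\label{eq:filter}
|g_R-g_Q|\le m\eps\ \Longrightarrow\ |z_R-z_Q|\le5m\eps\ \Longrightarrow\ |g_R-g_Q|\le9m\eps.
\end{equation}
Now condition on the first half, and apply the lemma to the second half and all active sets. Fix $Q$. On each of its sets $S_k$, the function $g$ stays within $10m\eps$ of $g_Q$. So for active $k$,
\[
|Y_k-g_Q|\le11m\eps,\qquad |Y_k-\mu_k|\le\nu_k,\qquad\text{where }\mu_k=\E[g(\widetilde X)\mid\widetilde X\in S_k].
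\]
Together with the bound on $z_Q$, this proves the first claim.

The first claim implies the second unless $o_k(Q)\le m\eps$, $\theta_Q\le1/2$ and $\#W_k(Q)\ge2m^d$. Assume these three inequalities. By~\eqref{eq:filter}, for $i\le k$ the set $S_i$ contains every good cell of $W_i(Q)$. Thus its bad fraction is at most $\theta_Q$. Also $\#S_k\ge\#W_k(Q)/2$, so $k$ is active. For every active $i\le k$,
\[
|\mu_i-g_Q|\le\beta:=o_k(Q)+\eps+10(b/a)\,m\eps\,\theta_Q.
\]
Since $\nu_k\le\nu_i$ for these $i$, we get $\Gamma(\hat k)\le\Gamma(k)\le2\beta+2\nu_k$. If $\hat k\ge k$, then $|Y_{\hat k}-Y_k|\le\Gamma(\hat k)+2\nu_k$, so $e_Q\le3\beta+5\nu_k$. If $\hat k<k$, then $e_Q\le\beta+\nu_{\hat k}\le\beta+\Gamma(\hat k)/2\le2\beta+\nu_k$. Either bound gives the second claim.
\end{proof}

\subsection{From Tables to Attention}

\begin{lemma}[Compression and Positive Temperature]\label{lem:encode}
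Suppose that $\|\widehat v-\mathbf g\|_p\le C_0\eps$. Let $\mathcal P_0$ be a partition into intervals, on each of which $\mathbf g$ has diameter at most $8\eps$. If $C_1\ge2C_0+8$, then Algorithm~\ref{alg:compress} returns at most $\#\mathcal P_0$ nonzero columns. Moreover, for $V=\widetilde A\widehat C$ and for $V=\Pi_{\mathcal P_0}\widehat v$,
\[
\|\Attn_\lambda(\cdot\mid K,V)-g\|_{L^p(\PT)}\lesssim\eps\qquad(0<\lambda\le\lambda_0).
\]
\end{lemma}
\begin{proof}
We have
\[
\|\widehat v-\Pi_{\mathcal P_0}\widehat v\|_p\le2\|\widehat v-\mathbf g\|_p+\|\mathbf g-\Pi_{\mathcal P_0}\mathbf g\|_p\le C_1\eps.
\]
So $\mathcal P_0$ is feasible in Algorithm~\ref{alg:compress}, and both choices of $V$ satisfy $\|V-\mathbf g\|_p\le(C_0+C_1)\eps$.

Let $x\in Q$. If $R$ touches $Q$, then $|g_R-g(x)|\le2\eps$. If it does not, then $\|x-\bar R\|_\infty\ge\|x-\bar Q\|_\infty+1/q$. In that case $\alpha_R(x)\le e^{-1/(q\lambda)}\le1/(qM)$, while $|g_R-g(x)|\le q\eps$. Therefore
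\[
|\Attn_\lambda(x\mid K,V)-g(x)|\le\sum_{R\text{ touches }Q}|V_R-g_R|+\|V-\mathbf g\|_1+3\eps.
\]
Each cell touches at most $3^d$ cells and has mass at most $b/M$. The $L^p(\PT)$-norm of the right side is thus at most $(3^db^{1/p}+1)\|V-\mathbf g\|_p+3\eps$.
\end{proof}

\subsection{The Geometry of the Layers}

Bollob\'as and Leader~\cite{BL} proved that if a set $S$ of cells has $1\le\#S\le M/2$, then at least $\min_{k\in[d]}k(\#S)^{1-1/k}q^{d/k-1}$ edges leave it. Since $q^d\ge\#S$, it follows that
\begin{equation}\label{eq:iso}
\#\{\text{edges leaving }S\}\ge(\#S)^{1-1/d}.
\end{equation}
For a set $S$ of good cells, let $\partial_BS$ be the number of edges joining $S$ to $B$. Summed over disjoint sets $S$, these numbers total at most $2ds$. We also use the fact that a minimal subcover of a finite family of intervals covers no point more than twice.

\begin{lemma}[Layers Control the Target]\label{lem:layers}
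For any ranking, touching good cells have labels differing by at most $1$. Under Setting~\ref{set:level} and~\eqref{eq:N}, with probability at least $1-\delta/3$, the ranking of Algorithm~\ref{alg:rank} satisfies
\begin{equation}\label{eq:labels}
|g_Q-g_R|\le4\eps\,|\phi(Q)-\phi(R)|+8\eps\qquad\text{for all good }Q,R.
\end{equation}
\end{lemma}
\begin{proof}
Once a layer is built, every remaining good cell touching it enters the next layer, by rule (i) of Definition~\ref{def:layers}. This proves the first claim.

Apply Lemma~\ref{lem:conc} to the source sample and to single cells, with $\ell=1$ and $t=\tau/2$. The set $f(Q)$ is an interval of $\R$, so any average of values of $f$ on $Q$ is itself such a value. Hence each $Q$ contains a point $x_Q$ with $|\widehat y_Q-f(x_Q)|\le\tau/2$.

Let $R,Q,R'$ be good cells with $r(R)\le r(Q)\le r(R')$, and suppose that $R$ touches $R'$. Then $f(x_R)-\tau\le f(x_Q)\le f(x_{R'})+\tau$. The set $R\cup R'$ is connected, so it contains a point $x$ with $|f(x)-f(x_Q)|\le\tau$. By~\eqref{eq:reg} and~\eqref{eq:share},
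\begin{equation}\label{eq:between}
|g_Q-g_R|\le|g_Q-g(x_Q)|+|g(x_Q)-g(x)|+|g(x)-g_R|\le\eps+\eps+2\eps.
\end{equation}

Consider a layer built by rule (i). Its last cell $R'$ touches some $R\in U$, and $R$ lies in the preceding layer by the first claim. By~\eqref{eq:between}, every cell $Q$ of the new layer has $|g_Q-g_R|\le4\eps$. A layer built by rule (ii) is a single cell, whose value is within $q\eps$ of every other value. Thus $\mathbf g$ has diameter at most $8\eps$ on each layer. Also, from any cell we can step to the preceding layer at a cost of at most $4\eps$ per unit of label. These two facts give~\eqref{eq:labels}.
\end{proof}

The next lemma is the key estimate. It shows that few cells see the labels change quickly along the ranking.

\begin{lemma}[Few Cells Lie Near Thin Layers]\label{lem:thin}
Fix any ranking, an integer $j\ge1$ and a real $w\ge j$. Call a good cell $Q$ \emph{thin} if some good cell $R$ satisfies
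\[
|r(R)-r(Q)|\le jw^{d-1}\qquad\text{and}\qquad|\phi(R)-\phi(Q)|>j.
\]
Then the number of thin cells is $\lesssim w^d+sw$.
\end{lemma}
\begin{proof}
A \emph{cut} is a number $t\in\{\frac32,\frac52,\dots,M-\frac12\}$. An edge crosses $t$ if its two ranks lie on opposite sides of $t$. Call a cut \emph{light} if at most $2dw^{d-1}$ good edges cross it.

\emph{Every thin cell is near a light cut.} Let $Q$ be thin, with witness $R$. At least $j$ integers lie strictly between $\phi(Q)$ and $\phi(R)$. The cells carrying these labels have ranks between $r(Q)$ and $r(R)$. So one such integer $i$ labels at most $w^{d-1}$ cells, possibly none. Cut just after the last good cell with label at most $i$. By Lemma~\ref{lem:layers}, every good edge crossing this cut has a cell with label exactly $i$, so the cut is light. It lies between $r(Q)$ and $r(R)$, and hence within $jw^{d-1}\le w^d$ of $r(Q)$.

\emph{There are few well-separated light cuts.} We may assume that a thin cell exists. Put $H=2(5dw)^d$, and let $t_0<\dots<t_J$ be a maximal family of light cuts at mutual distance at least $H$. Every thin cell has rank within $2H$ of some $t_k$, so there are at most $5H(J+1)$ thin cells.

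For $k\in[J]$, let $I_k$ be the interval between $t_{k-1}$ and $t_k$, and let $S_k=I_k\setminus B$. Since $\#I_k\ge H$, one of three cases occurs.
\begin{itemize}
\item The interval $I_k$ contains at least $H/2$ bad cells. This happens for at most $2s/H\le s/w^{d-1}$ indices.
\item We have $\#S_k>M/2$. This happens for at most one index.
\item We have $H/2\le\#S_k\le M/2$. By~\eqref{eq:iso}, at least $(5dw)^{d-1}\ge5dw^{d-1}$ edges leave $S_k$. The good ones cross $t_{k-1}$ or $t_k$, so they number at most $4dw^{d-1}$. Hence $\partial_BS_k\ge dw^{d-1}$. This happens for at most $2s/w^{d-1}$ indices.
\end{itemize}
Thus $J\le1+3s/w^{d-1}$, and $5H(J+1)\lesssim w^d+sw$.
\end{proof}

\begin{lemma}[Number of Layers]\label{lem:count}
For any ranking, the number of layers is $\lesssim q+s$. If $s=0$, it is at most $q$.
\end{lemma}
\begin{proof}
If $s=0$, any cell can be reached from the first in at most $q-1$ steps between touching cells. All labels then lie in $\{0,\dots,q-1\}$.

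In general, fix a good cell $Q$. Let $S_i$ be the set of cells reachable from $Q$ by at most $i$ good edges, with $S_{-1}=\emptyset$, and write $n_i=\#S_i$. Let $\rho$ be the first $i\ge0$ such that
\[
n_i>M/2\qquad\text{or}\qquad\partial_BS_i\ge\tfrac12n_i^{1-1/d}.
\]
For $i<\rho$, inequality~\eqref{eq:iso} shows that at least $\frac12n_i^{1-1/d}$ good edges leave $S_i$. They all start in $S_i\setminus S_{i-1}$, so $n_i-n_{i-1}\ge n_i^{1-1/d}/(4d)$. By concavity, $n_i^{1/d}-n_{i-1}^{1/d}\ge1/(4d^2)$. Hence $\rho$ is finite, and
\[
\rho\le4d^2n_\rho^{1/d}\le4d^2q.
\]
All labels in $S_\rho$ belong to the integer interval $L_Q=[\phi(Q)-\rho,\phi(Q)+\rho]$.

Consider the cells $Q$ with $n_\rho>M/2$. Their sets $S_\rho$ intersect pairwise, so these cells carry at most $8d^2q+1$ distinct labels. For every other good cell, since $d\ge2$,
\[
\#L_Q=2\rho+1\le9d^2n_\rho^{1/d}\le9d^2n_\rho^{1-1/d}\le18d^2\,\partial_BS_\rho.
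\]
Take a minimal subcover of these intervals $L_Q$. Each good cell lies in at most two of the corresponding sets $S_\rho$. The union of the intervals therefore contains at most $18d^2\cdot4ds$ labels.
\end{proof}

\subsection{Proof of the Main OOD Result}\label{ss:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event where~\eqref{eq:point} and~\eqref{eq:labels} hold. It has probability at least $1-\delta$.

\emph{A tail bound.} For $j\in[m]$, put
\[
w_j=\big(m^{d+2}/j^3\big)^{1/(d-1)}\ge m,\qquad \ell_j=jw_j^{d-1}=m^{d+2}/j^2.
\]
Since $m\le m_\star$, we have $\ell_j\le q^{d-1}<M$. For $k=\lfloor\ell_j\rfloor+1$, the window $W_k(Q)$ has at least $\ell_j$ cells, all within rank distance $\ell_j$ of $Q$. Suppose that $Q$ is good, is not thin for $(j,w_j)$, and has $\theta_Q\le j/m$. Then $o_k(Q)\le(4j+8)\eps$ by~\eqref{eq:labels}. So~\eqref{eq:point} gives $e_Q\le C_2j\eps$, where we take $C_2\ge11$.

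Each cell with $\theta_Q>j/m$ lies in an interval whose bad fraction exceeds $j/m$. Passing to a minimal subcover shows that there are at most $2sm/j\le2sw_j$ such cells. Adding the bad cells and the thin cells of Lemma~\ref{lem:thin}, we obtain
\begin{equation}\label{eq:tail}
M^{-1}\#\{Q:e_Q>C_2j\eps\}\lesssim(w_j/q)^d+\gamma w_j.
\end{equation}

\emph{Summing over scales.} Every $e_Q$ is at most $11m\eps$. Summing~\eqref{eq:tail} over dyadic $j$ therefore gives
\begin{equation}\label{eq:sum}
\eps^{-p}\|\widehat v-\mathbf g\|_p^p\lesssim1+\sum_{j\in\{1,2,4,\dots\},\ j\le m}\Big(j^p(w_j/q)^d+j^p\gamma w_j\Big).
\end{equation}
The two summands are constant multiples of $j^{p-3d/(d-1)}$ and $j^{p-3/(d-1)}$. Their values at the endpoints $j=1$ and $j=m$ are
\[
\Big(\frac{m^{(d+2)/(d-1)}}q\Big)^d,\qquad\frac{m^{p+d}}{q^d},\qquad\gamma\,m^{(d+2)/(d-1)},\qquad\gamma\,m^{p+1}.
\]
Each value has the form $(m/m')^t$, where $m'$ is an entry of~\eqref{eq:mstar} and $t\ge1$. So each is at most $m/m_\star\le1$. If $p$ is not critical, both sums in~\eqref{eq:sum} are geometric with ratio different from $1$, and hence are $\lesssim1$. If $p$ is critical, each sum is at most $(1+\log_2m)m/m_\star\le1$. In both cases $\|\widehat v-\mathbf g\|_p\le C_0\eps$.

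\emph{Encoding.} Let $\mathcal P_0$ consist of the bad singletons and the maximal intervals of good cells with a common label. Its size exceeds the number of layers by at most $2s$. By~\eqref{eq:labels}, $\mathbf g$ has diameter at most $8\eps$ on each part. Lemmas~\ref{lem:encode} and~\ref{lem:count} now give (i) and (ii). If $s=0$, then $\mathcal P_0$ is the partition into layers, which depends only on $r$. The same two lemmas give (iii).
\end{proof}

\subsection{Proof for Shared Classes}\label{ss:classproof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
(i) Let $Q$ be a good cell in a class $S$. Then $o_1(Q)\le\eps$, so the two bounds in~\eqref{eq:point} give
\[
(e_Q/\eps)^{\bar p}\lesssim1+\min\Big\{m,\sqrt{m^{d+2}/\#S}\Big\}^{\bar p}+(m\theta_Q)^{\bar p}
\le1+\frac{m^{d+\bar p}}{\#S}+m^{\bar p}\theta_Q.
\]
Bad cells have $e_Q\le11m\eps$, and $\sum_Q\theta_Q=s$. Hence
\[
\eps^{-\bar p}\|\widehat v-\mathbf g\|_{\bar p}^{\bar p}\lesssim1+\kappa m^{d+\bar p}/M+\gamma m^{\bar p}\le3.
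\]
This also bounds $\|\widehat v-\mathbf g\|_p$. Splitting the classes at the bad cells gives at most $\kappa+2s$ intervals, and $\mathbf g$ has diameter at most $\eps$ on each. Apply Lemma~\ref{lem:encode}.

(ii) Give each good cell the good part of its class as its only window. Give each bad cell $Q$ the window $\{Q\}$. Good cells now have $\theta_Q=0$, and the same calculation gives
\[
\frac1{M-s}\sum_{Q\notin B}(e_Q/\eps)^{\bar p}\lesssim1+\frac{\kappa m^{d+\bar p}}{M-s}\le2.
\]
Let each column of $\widetilde A$ be the mean of $\widehat v$ over the good part of its class, or over the whole class if that part is empty. Put $V=\widetilde A\widehat C$. By Jensen's inequality, the mean of $|V_Q-g_Q|^p$ over good cells is $\lesssim\eps^p$. Conditionally on $G$, each good cell has mass at most $b/(a(M-s))$.

Every column of $V$ is within $12q\eps$ of every value of $g$. So for $x$ in the interior of a good cell $Q$,
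\[
|\T(x)-g(x)|\le|V_Q-g_Q|+\eps+12q\eps\,(1-\alpha_Q(x)).
\]
The last term does not depend on the sample and tends to $0$ as $\lambda\downarrow0$. By dominated convergence, its conditional $L^p$-norm is at most $\eps$ for all small $\lambda$.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{ss:lowerproof}

We use the following form of Assouad's method; cf.~\cite[Chapter 2]{Tsybakov}.

\begin{lemma}[Hypercube Bound]\label{lem:assouad}
Let $\psi_1,\dots,\psi_I\ge0$ be positive on disjoint sets, with $\int\psi_i^p\ge\alpha$. Let $g_\xi=\sum_i\xi_i\psi_i$ for $\xi\in\{0,1\}^I$. Suppose that the data laws of any two $\xi$ differing in one bit have Kullback--Leibler divergence at most $1/2$. Then every estimator has, for some $\xi$, an $L^p$-error of at least $(I\alpha)^{1/p}/16$ with probability at least $1/7$.
\end{lemma}
\begin{proof}
Guess $\xi_i$ according to which of $0$ and $\psi_i$ is nearer to the estimator in $L^p(\{\psi_i>0\})$. Draw $\xi$ uniformly. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. The fraction of wrong guesses is therefore at least $1/8$ with probability at least $1/7$. Each wrong guess adds at least $2^{-p}\alpha$ to the $p$th power of the error.
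\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Chambers and rings.} Let $j\ge1$ be an integer, and let $w\le q/2$ be a positive multiple of $8j$. A \emph{chamber} is a cube of $w^d$ cells, called its \emph{core}, surrounded by a \emph{wall} one cell thick. A wall has at most $2d(2w)^{d-1}$ cells. Place $J$ chambers with disjoint interiors, numbered $0,\dots,J-1$. This is possible whenever
\[
J\le J_{\max}=\lfloor q/(2w)\rfloor^d,\qquad\text{and we have }J_{\max}\ge M/(4w)^d.
\]
Let $\Delta(x)\in[0,w/2]$ be $q$ times the $\ell^\infty$-distance from $x$ to the complement of the cores. For $1\le i\le w/(8j)$, define the \emph{ring}
\[
\psi_{k,i}=\eps\big(j-|\Delta-(2i-1)j|\big)_+\ \text{ on core }k,\qquad\psi_{k,i}=0\ \text{ elsewhere}.
\]
Every sum $g=\sum\xi_{k,i}\psi_{k,i}$ with $\xi_{k,i}\in\{0,1\}$ is $q\eps$-Lipschitz. The rings lie in $\{\Delta\le w/4\}$, and within one core the set $\{\Delta>t\}$ has volume $(w-2t)^d/M$. Hence
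\[
\int\psi_{k,i}^p\asymp(j\eps)^p\,\frac{jw^{d-1}}M,\qquad\int\psi_{k,i}^2\asymp\eps^2\,\frac{j^3w^{d-1}}M.
\]
Flipping one bit changes the law of the target sample by divergence $n\sigma^{-2}\int\psi_{k,i}^2$. Suppose that the source does not depend on $\xi$. For a constant $c_d>0$, Lemma~\ref{lem:assouad} then shows that
\begin{equation}\label{eq:low}
n\le\frac{c_d\,\sigma^2M}{\eps^2j^3w^{d-1}}
\qquad\text{forces an error}\qquad
\gtrsim j\eps\Big(\frac{Jw^d}M\Big)^{1/p}.
\end{equation}
In each case below the error is $\gtrsim j_0\eps$, where $j_0$ is an integer and the hidden constant does not depend on it. We choose $j_0$ so that this error exceeds $E\eps$. We then take $q_0,\kappa_0$ large and $c$ small in terms of $j_0,d,p$.

\emph{Part (i).} Let $B$ consist of the walls of chambers $1,\dots,J-1$, where
\[
J=\min\Big\{J_{\max},\ 1+\Big\lfloor\frac{\gamma M}{2d(2w)^{d-1}}\Big\rfloor\Big\}.
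\]
Then $\#B\le\gamma M$ and $Jw^d/M\gtrsim\min\{1,(w/q)^d+\gamma w\}$. Set $f=\tau(kw+\Delta)$ on core $k$, and $f=0$ on all other good cells. This is continuous on $G$, because the cores with $k\ge1$ touch no other good cell. Extend it continuously to the cube. On $G$ we have $g=h\circ f$, where
\[
h(y)=\eps\sum_{k,i}\xi_{k,i}\big(j-|y/\tau-kw-(2i-1)j|\big)_+.
\]
The function $h$ is $(\eps/\tau)$-Lipschitz, so~\eqref{eq:share} holds. Neither $f$ nor $B$ depends on $\xi$. It remains to choose $j$ and $w$.

Suppose that the minimum in~\eqref{eq:mstar} is its first or third entry. Then $w_0:=m_\star^{(d+2)/(d-1)}=\min\{q,1/\gamma\}$. Take $j=j_0$ and $w=8j_0\lceil w_0/(32j_0)\rceil$. For $q\ge32j_0$ we have $w_0/4\le w\le\min\{q/2,9j_0w_0\}$. Hence $Jw^d/M\gtrsim1$.

Suppose instead that it is the second or fourth entry. Then $(m_\star/q)^d+\gamma m_\star\ge m_\star^{-p}$. Take $j=j_0\lceil m_\star\rceil$ and $w=8j$. For large $q$ we have $w\le16j_0q^{d/(p+d)}\le q/2$. Here $Jw^d/M\gtrsim m_\star^{-p}$.

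In both cases the error in~\eqref{eq:low} is $\gtrsim j_0\eps$, and $j^3w^{d-1}/m_\star^{d+2}$ is bounded in terms of $j_0$ and $d$. This proves (i).

\emph{Part (ii).} Take $j=j_0$, $w=8j_0$ and $J=J_{\max}$, and let $f=(\tau/\eps)g$. Then~\eqref{eq:share} holds on the whole cube. Flipping one bit changes the joint law of the two samples by divergence $\lesssim j_0^{d+2}(N\tau^2+n\eps^2)/(\sigma^2M)$. For small $c$, Lemma~\ref{lem:assouad} gives an error $\gtrsim j_0\eps$.

\emph{Part (iii).} Keep the targets of (ii). Set $f=J\tau\Delta\cdot(1,k)$ on core $k$, and $f=0$ elsewhere. Points outside the cores have $\Delta=g=0$, and we assign them the index $k=0$. Let $x,x'$ have indices $k,k'$, and suppose that $|f(x)-f(x')|\le\tau$. Then
\[
|\Delta(x)-\Delta(x')|\le1/J,\qquad|k\Delta(x)-k'\Delta(x')|\le1/J.
\]
If $k=k'$, the first inequality gives $|g(x)-g(x')|\le\eps$. If $k\ne k'$, the two together give $\Delta(x)\le(1+k')/J\le1$, and likewise $\Delta(x')\le1$. Then $g(x),g(x')\in[0,\eps]$. So~\eqref{eq:share} holds, and~\eqref{eq:low} proves (iii).

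\emph{Part (iv).} Take $\kappa_0=(64j_0)^d$. It suffices to treat the larger of the two terms.

Suppose that $\kappa\ge\gamma^{(d+2)/2}M$. Use the chambers of (ii), each of which has one ring. Put $I=\min\{J,\lfloor(\kappa-1)/w^d\rfloor\}\gtrsim\kappa/j_0^d$. Form $I$ groups of $\lfloor J/I\rfloor$ cores; together they contain at least half of the cores. Give all rings in a group the same bit. Two cells share a class if they occupy the same position in cores of the same group, and all remaining cells form one further class. There are at most $\kappa$ classes, $\mathbf g$ is constant on each, and $B=\emptyset$. Flipping one bit gives divergence $\lesssim j_0^2n\eps^2/(\sigma^2I)$. For small $c$, Lemma~\ref{lem:assouad} gives an error $\gtrsim j_0\eps$.

Suppose that $\kappa<\gamma^{(d+2)/2}M$. Take $j=j_0\lceil\gamma^{-1/2}\rceil$ and $w=8j$. Then $(4w)^d\le\kappa_0\gamma^{-d/2}\le\gamma M$, so $J=\lfloor\gamma M/(4w)^d\rfloor$ lies in $[1,J_{\max}]$. Use a single class, and let $B$ consist of the cells of the cores. Then $\#B\le\gamma M$, and $g$ vanishes on $G$. Now $Jw^d/M\gtrsim\gamma$ and $j^3w^{d-1}\lesssim j_0^{d+2}\gamma^{-(d+2)/2}$. So~\eqref{eq:low} with $p=2$ gives an error $\gtrsim j\eps\sqrt\gamma\ge j_0\eps$.
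\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bagchi} A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein and C. Scheideler. The effect of faults on network expansion. arXiv:cs/0404029, 2004.
\bibitem{BB} Y. Baraud and L. Birg\'e. Estimating composite functions by model selection. arXiv:1102.2818, 2011.
\bibitem{Bellman} R. Bellman. On the approximation of curves by line segments using dynamic programming. \emph{Comm. ACM} 4(6):284, 1961.
\bibitem{BL} B. Bollob\'as and I. Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11(4):299--314, 1991.
\bibitem{CP} T. T. Cai and H. Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.
\bibitem{Du} S. S. Du, J. Koushik, A. Singh and B. P\'oczos. Hypothesis transfer learning via transformation functions. \emph{NeurIPS}, 2017.
\bibitem{GL} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39(3):1608--1632, 2011.
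\bibitem{HBL} H. Halconruy, B. Bobbia and P. Lejamtel. Tessellation localized transfer learning for nonparametric regression. arXiv:2601.00987, 2026.
\bibitem{JLT} A. B. Juditsky, O. V. Lepski and A. B. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37(3):1360--1404, 2009.
\bibitem{KCKR} A. Kratsios, T. S. Cheng, B. J. Kim and D. Roy. When is fine-tuning scalable? Certified recovery from noisy data and linear-cost fine-tuning on structured task shifts. arXiv:2509.00924.
\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46(6):787--832, 1999.
\bibitem{LZ} S. Li and L. Zhang. Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432, 2026.
\bibitem{Padilla} O. H. M. Padilla, J. Sharpnack, J. G. Scott and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. \emph{J. Mach. Learn. Res.} 18(176):1--36, 2018.
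\bibitem{PS} J. Polzehl and V. Spokoiny. Adaptive weights smoothing with applications to image restoration. \emph{J. R. Stat. Soc. B} 62(2):335--354, 2000.
\bibitem{RCS} H. W. J. Reeve, T. I. Cannings and R. J. Samworth. Adaptive transfer learning. \emph{Ann. Statist.} 49(6):3618--3649, 2021.
\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10(4):1040--1053, 1982.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhou} Y. Zhou. Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743, 2026.
\end{thebibliography}

\end{document}
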